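\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How Many Clients Do Fixed Masks Need? Global Convergence and Small-Step Instability of Partial Layer Training on Strongly Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partial parameter training lets a weak device join Federated Learning (FL) by updating only part of the model. In schemes such as FedPLT, this part is fixed before training, so masking errors do not average out over rounds. We determine how many clients make fixed masks safe for smooth convex client losses with a strongly convex average. Consider equally weighted clients and $B$ sub-layers of $b$ parameters each, and fix the condition number, training ratio, relative accuracy and confidence level. If sub-layers are assigned independently at random, then $b\,e^{O(\sqrt{\log B})}$ clients suffice for FedPLT with sufficiently small steps to reach the optimum, up to sampling error, from any point of a prescribed ball, and to remain there. No gradient alignment assumption is needed. Conversely, suppose that $b\ge2$ and that training ratios are below an absolute constant. Then every mask design for $K$ clients, where $K$ is large but at most $e^{c\sqrt{\log B}}$, fails on some losses with a common minimizer and condition number $3$: small-step training ends $K$ times farther from the optimum than it began. In this regime, for bounded $b$, the critical number of clients for a $d$-parameter model is therefore $e^{\Theta(\sqrt{\log d})}$. With one large exact-gradient step per round, $O(b\log^2B)$ clients suffice. Thus, lowering the learning rate can destroy convergence.
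\end{abstract}

\section{Introduction}

Federated learning~\cite{fedavg} trains a shared model on data that stay on client devices. These devices differ in both their data and their resources, and many cannot update a large model in full. A common remedy is to give each client a mask that selects the parameters it trains.

FedPLT, proposed by Dabaja and El-Azouzi~\cite{fedplt}, is a fine-grained scheme of this kind. It cuts each layer into sub-layers, assigns them to clients once, and averages each sub-layer over its own trainers. In their experiments, it stays close to full-model accuracy although each client trains a small fraction of the model. The accompanying analysis assumes that each client's masked gradient keeps the alignment of its full gradient with the direction of the optimum. This leaves the central question open: can fixed masks be \emph{chosen} so that standard assumptions alone give convergence, and how many clients does that take?

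At any fixed model, the trainers of a randomly assigned sub-layer estimate its gradient well. However, the same trainers are used in every round, so the model comes to depend on who they are. Moreover, different sub-layers descend different objectives. The aggregated update is in general neither a gradient nor a monotone operator, and the usual stability arguments do not apply.

\noindent We answer the question for smooth convex client losses with a strongly convex average. In the following summary, clients have equal weights, and the condition number, training ratio, relative accuracy and confidence level are fixed.
\begin{itemize}
\item We prove that independent fixed masks on $B$ sub-layers of size $b$ give convergence, up to sampling error, with $b\,e^{O(\sqrt{\log B})}$ clients and sufficiently small steps. The guarantee allows local steps and stochastic gradients, and it covers all rounds at once (Theorem~\ref{thm:upper}).
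\item We prove that the order $\sqrt{\log B}$ of the exponent cannot be improved by any mask design, provided that $b\ge2$ and training ratios are below an absolute constant (Theorem~\ref{thm:lower} and Corollary~\ref{cor:critical}).
\item We show that $O(b\log^2B)$ clients suffice with one large exact-gradient step per round. Hence the same losses and masks can give convergence for a large step and fail for every sufficiently small one (Corollary~\ref{cor:reversal}).
\end{itemize}

\section{Related Work}

Analyses of masked training can be grouped by how the masks evolve.
\begin{enumerate}
\item \textbf{Changing masks:} Mishchenko et al.~\cite{ibcd} let workers sample blocks independently at every iteration. Our assignment is of this type, but is drawn only once. Shulgin and Richt\'arik~\cite{ist} describe the bias of subnetwork training on quadratics. Deng et al.~\cite{deng} analyze resampled masks and the rolling masks of FedRolex~\cite{rolex}.
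\item \textbf{Fixed or arbitrary masks:} Zhou et al.~\cite{zhou} cover schemes such as HeteroFL~\cite{heterofl}. For non-IID data, they assume that the masked aggregate estimates the global gradient with bounded variance along the run. Lee et al.~\cite{lee} treat fixed nested masks under variance conditions at the iterates, and obtain an error floor that decreases with the number of strong clients. The analysis of FedPLT~\cite{fedplt}, which is the closest to ours, uses the alignment condition above.
\end{enumerate}
We impose no condition along the run. To our knowledge, neither a convergence theorem of this kind for nonlinear gradients nor a corresponding lower bound was previously available.

Our proofs borrow several ideas. Bounding adaptivity by the length of a transcript comes from adaptive data analysis~\cite{dwork}. Synchronizing two trajectories by copying some coordinates is the idea behind determining modes~\cite{foias} and chaos synchronization~\cite{pecora}. Storing a sample in the iterates is used in overfitting lower bounds for Lipschitz convex optimization~\cite{schliserman,livni}. Sinusoidal probing is standard in extremum seeking~\cite{krstic}, and we pass to small steps by the ODE method~\cite{benaim}. The new ingredients are an iterated compression of trajectories and a self-sustaining amplifier built from well-conditioned losses.

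\section{Background and Problem Formulation}

\subsection{Partial Layer Training}

There are $K$ clients with losses $F_k:\mathbb R^d\to\mathbb R$ and weights $c_k>0$ that sum to one. The objective is $F=\sum_kc_kF_k$, with minimizer $W^*$. The parameters are partitioned into $B\ge2$ sub-layers of size at most $b$. A subscript $j$ denotes restriction to sub-layer $j$.

An \emph{assignment} is a binary matrix $m$, where $m_{jk}=1$ if client $k$ trains sub-layer $j$. Let $P_k$ project onto the coordinates that client $k$ trains. In round $t$, each client sets $W_k^{t,0}=W^t$ and takes $\tau$ masked steps with stochastic gradients $g_k^{t,i}$. The server then averages each sub-layer:
\[
W_k^{t,i+1}=W_k^{t,i}-\eta_tP_k\,g_k^{t,i},\qquad
W_j^{t+1}=\sum_k\omega_{jk}W_{k,j}^{t,\tau}.
\]
For each $j$, the weights $\omega_{jk}$ sum to one, and FedPLT takes $\omega_{jk}\propto c_km_{jk}$. We define the \emph{masked field} $G$ by
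\[
G_j(x)=\sum_k\omega_{jk}\nabla_jF_k(x),
\]
and write $\Phi_s$ for the flow of $\dot x=-G(x)$.

\subsection{Independent Sub-layer Assignment}

An \emph{independent assignment} draws all $m_{jk}\sim\mathrm{Bernoulli}(q_{jk})$ independently before training, and uses $\omega_{jk}\propto c_km_{jk}/q_{jk}$. The probabilities $q_{jk}>0$ can express any layer-wise allocation. If they do not depend on $k$, the aggregation is exactly that of FedPLT. Otherwise, the factor $1/q_{jk}$ keeps strong clients from being overweighted. Put
\[
q=\min_{j,k}q_{jk},\qquad N_1=\min_{j,k}\frac{q_{jk}}{c_k},\qquad N=\min_{j,k}\frac{q_{jk}^2}{c_k}.
\]
With equal weights and a common ratio $q$, we have $N_1=Kq$ and $N=Kq^2$.

\subsection{Learning-Rate Schedules}

Let $\sigma^2$ bound the variance of the stochastic gradients. A deterministic schedule is \emph{$\bar\eta$-small} if
\[
0<\eta_t\le\bar\eta,\qquad \sum_t\eta_t=\infty,\qquad \sum_t\sigma^2\eta_t^2\le\bar\eta^2 .
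\]
This covers small constant steps when $\sigma=0$, and steps proportional to $1/(t+t_0)$ with large $t_0$ for any $\sigma$. The elapsed time is $s_t=\tau\sum_{u<t}\eta_u$.

\section{Convergence Analysis}

We use the following assumptions. Throughout, $C$ denotes a sufficiently large absolute constant.
\begin{itemize}
\item \textbf{Assumption 1 (Smoothness):} Each $F_k$ is convex and has an $L$-Lipschitz gradient.
\item \textbf{Assumption 2 (Strong Convexity):} $F$ is $\mu$-strongly convex. We write $\kappa=L/\mu$.
\item \textbf{Assumption 3 (Gradient Noise):} Given the assignment and the past, $g_k^{t,i}$ has mean $\nabla F_k(W_k^{t,i})$ and variance at most $\sigma^2$.
\end{itemize}
The losses are fixed before the assignment is drawn. Define
\[
\zeta^2=\sum_kc_k\|\nabla F_k(W^*)\|^2,\qquad \Gamma=15\kappa/\sqrt q .
\]

\begin{theorem}[Global convergence with fixed masks]\label{thm:upper}
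Let Assumptions 1--3 hold, and use an independent assignment. Fix $\delta\in(0,1)$ and $R\ge\varepsilon>0$ with
\[
\varepsilon\ge\frac{16\,\zeta}{\mu\sqrt{\delta N_1}},
\]
and put $\ell=\log\big(2\log(4R/\varepsilon)/\delta\big)$. Consider either of the following settings.
\begin{itemize}
\item[(a)] \emph{Small steps.} Let $A=\exp\big(C\sqrt{\log\Gamma\,\log(\Gamma B)}\big)$ and $N\ge bA+C\kappa\ell$. The schedule is $\bar\eta$-small, where $\bar\eta>0$ is a sufficiently small number determined by the problem data.
\item[(b)] \emph{Large steps.} Let $A=B^{C\log\Gamma}$ and $N\ge C\kappa^2b\log^2B\,\log^2\Gamma+C\kappa\ell$. Here $\tau=1$, $\sigma=0$ and $\eta_t=1/(2L)$.
\end{itemize}
Let $\|W^0-W^*\|\le R$, where $W^0$ may depend on the assignment. Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\|W^t-W^*\|\le\max\big\{\varepsilon,\ AR\,e^{-\mu s_t/40}\big\}\qquad\text{for all }t\ge0 .
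\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The decay exponent in~\eqref{eq:main} is that of gradient descent, up to a constant factor. The ratio $R/\varepsilon$ enters the conditions on $N$ only through a double logarithm.

The floor of order $\zeta/(\mu\sqrt{Kq})$ is ordinary sampling error. It is already present for $F_k=\frac\mu2\|W-z_k\|^2$, where each sub-layer converges to the mean of about $Kq$ of the $z_k$. If the clients share a minimizer, then $\zeta=0$ and there is no such floor.

\section{Instability with Too Few Clients}

In this section, clients have equal weights, every sub-layer has exactly $b$ parameters, and $\omega_{jk}=m_{jk}/\sum_lm_{jl}$. An assignment is \emph{$r$-feasible} if every sub-layer has a trainer and no client trains more than $rB$ sub-layers.

\begin{theorem}[Lower bound for every mask design]\label{thm:lower}
There are absolute constants $r_0>0$ and $K_0$ with the following property. Let $K\ge K_0$, $b\ge2$ and
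\begin{equation}\label{eq:size}
\log B\ \ge\ C\log K\,\log\Big(2+\frac{K\log K}{b}\Big).
\end{equation}
For every distribution of assignments, there are $C^\infty$ losses with $\frac12I\preceq\nabla^2F_k\preceq\frac32I$, all minimized at $0$, and a point $W^0\ne0$, such that every $r_0$-feasible assignment outside a set of probability $e^{-K/C}$ fails in the following sense. For all $\tau$, $\sigma$ and $\delta>0$, there is $\bar\eta>0$ such that, under Assumption 3, each $\bar\eta$-small schedule gives
\[
\liminf_{t\to\infty}\|W^t\|\ \ge\ K\,\|W^0\|
\]
with probability at least $1-\delta$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Neither the losses nor $W^0$ depend on the realized masks. The distribution is arbitrary, so it may be the rotational assignment of~\cite{fedplt} with the clients in random order.

The construction also explains the exponent. An oscillator makes each client emit its own frequency, which reveals the masks at an amplitude $K^{-O(1)}$. Once the masks of a group of sub-layers are known, that group can double a signal. A tree of height $\Theta(\log K)$ and branching $K^{O(1)}$ then amplifies the signal enough to power the oscillator. Such a tree needs $e^{O(\log^2K)}$ sub-layers.

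We next combine the two theorems, taking $\sigma=0$ and $\tau=1$. Fix $r\in(0,r_0]$ and $\kappa\ge3$. Call a distribution of assignments \emph{safe} if the following holds for all losses that satisfy Assumptions 1--2 with this $\kappa$ and share a minimizer, for every $W^0$, and for every sufficiently small constant step. With probability at least $2/3$, the assignment is $r$-feasible and $\limsup_t\|W^t-W^*\|\le\frac12\|W^0-W^*\|$.

\begin{corollary}[Critical number of clients]\label{cor:critical}
Let $K^*$ be the least $K\ge K_0$ that admits a safe distribution. For $2\le b\le B$ and large $B$,
\[
\log K^*=\Theta\big(\log b+\sqrt{\log B}\big),
\]
with constants that depend only on $r$ and $\kappa$. In particular, $K^*=e^{\Theta(\sqrt{\log d})}$ for bounded $b\ge2$.
\end{corollary}
\begin{IEEEproof}
For the upper bound, apply Theorem~\ref{thm:upper}(a) with $q_{jk}=r/2$, $R=\|W^0-W^*\|$, $\varepsilon=R/2$ and $\delta=1/6$. The assignment is infeasible with probability at most $Be^{-qK}+Ke^{-2q^2B}=o(1)$. For the lower bound, \eqref{eq:size} holds whenever $K\le\max\{b^c,e^{c\sqrt{\log B}}\}$ for a small absolute $c>0$.
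\end{IEEEproof}

\begin{corollary}[Smaller steps can destroy convergence]\label{cor:reversal}
Fix $b\ge2$, and use an independent assignment with a fixed common ratio $q\le r_0/2$. There are $c',C'>0$ such that, for large $d$ and
\[
C'\log^2d\le K\le e^{c'\sqrt{\log d}},
\]
the instance of Theorem~\ref{thm:lower} has both of the following properties with probability at least $0.9$. The step $\eta=1/3$ gives $\limsup_t\|W^t\|\le e^{-d}\|W^0\|$. Every sufficiently small constant step gives $\liminf_t\|W^t\|\ge K\|W^0\|$.
\end{corollary}
\begin{IEEEproof}
Apply Theorem~\ref{thm:upper}(b) with $L=3/2$, $\zeta=0$, $R=\|W^0\|$, $\varepsilon=e^{-d}R$ and $\delta=1/20$, so that $\ell=O(\log d)$. Then apply Theorem~\ref{thm:lower}, with the feasibility estimate above.
\end{IEEEproof}

\section{Conclusion}

For smooth convex losses with a strongly convex average, independent fixed masks need no alignment assumption once there are enough clients. For small steps, bounded sub-layer size $b\ge2$, a fixed condition number $\kappa\ge3$ and a small fixed training ratio, the worst-case requirement is $e^{\Theta(\sqrt{\log d})}$ clients. This is smaller than any power of $d$ and larger than any power of $\log d$.

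These results are asymptotic and concern the FedPLT update rule. We have not optimized $r_0$ or quantified $\bar\eta$. The constant in the exponent, the lower bound for $b=1$ or large training ratios, and nonconvex losses remain open.

\appendices

\section{Small Steps Track the Flow}

\begin{lemma}\label{lem:ode}
Let Assumptions 1 and 3 hold, and fix an assignment in which every sub-layer has a trainer. Fix a bounded set $\mathcal U$ and $S',\varepsilon',\delta'>0$. There is $\bar\eta>0$ such that each $\bar\eta$-small schedule satisfies, with probability at least $1-\delta'$,
\[
\|W^{t'}-\Phi_{s_{t'}-s_t}(W^t)\|\le\varepsilon'
\quad\text{whenever }W^t\in\mathcal U\text{ and }0\le s_{t'}-s_t\le S'.
\]
\end{lemma}
\begin{IEEEproof}
At each client, the running sum of the gradient noise, weighted by the step sizes, is a martingale with second moment at most $\tau\bar\eta^2$. By Doob's inequality, with probability at least $1-\delta'$, all $K$ martingales have norm at most $\bar\eta\sqrt{K\tau/\delta'}$ at all times. On this event, the local iterates of round $u$ lie within $O(\bar\eta)(1+\|W^u\|)$ of $W^u$, with constants that do not depend on the schedule. Aggregation is a fixed linear map, so
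\[
W^{t'}=W^t-\sum_{u=t}^{t'-1}\tau\eta_u\big[G(W^u)+O(\bar\eta)(1+\|W^u\|)\big]+O(\bar\eta).
\]
Since $G$ is Lipschitz, Gronwall's inequality first bounds the iterates on the time window. A second application bounds their distance from the flow by $O(\bar\eta)$.
\end{IEEEproof}

There are finitely many assignments, so one $\bar\eta$ serves them all.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We approximate a trajectory by a second one that copies only some of its sub-layers and computes the others. We repeat this until nothing is copied. Translate coordinates so that $W^*=0$.

\subsection*{Step 1: Concentration at a Fixed Pair of Models}

Let $Z_j=\sum_kc_km_{jk}/q_{jk}$, and define
\[
E_j(x)=\frac1{\max\{Z_j,1/2\}}\sum_k\frac{c_km_{jk}}{q_{jk}}\big(\nabla_jF_k(x)-\nabla_jF(x)\big).
\]
This function depends only on row $j$ of the assignment. In this appendix, $G$ denotes $\nabla F+E$. It equals the masked field on the event $\mathcal Z=\{Z_j\ge1/2\text{ for all }j\}$.

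McDiarmid's inequality~\cite{mcdiarmid} states the following. If a function of independent variables changes by at most $\Delta_k$ with the $k$-th variable, then each of its one-sided deviations from its mean by $t$ has probability at most $\exp(-2t^2/\sum_k\Delta_k^2)$. Since $\sum_kc_k^2/q_{jk}^2\le1/N$, the event $\mathcal Z$ fails with probability at most $Be^{-N/2}$.

Put $V_j(x,y)^2=\sum_kc_k\|\nabla_jF_k(x)-\nabla_jF_k(y)\|^2$. Co-coercivity of the gradients of smooth convex functions gives
\begin{equation}\label{eq:coco}
\sum_jV_j(x,y)^2\le L\langle\nabla F(x)-\nabla F(y),x-y\rangle\le L^2\|x-y\|^2 .
\end{equation}
On $\mathcal Z$ we have $\omega_{jk}\le2c_k/q$. By Jensen's inequality, $G$ is then Lipschitz with constant $\Lambda=L\sqrt{2/q}\le\mu\Gamma/10$.

Call sub-layer $j$ \emph{faithful at $(x,y)$} if
\[
\|E_j(x)-E_j(y)\|\le V_j(x,y)/(8\sqrt\kappa).
\]
For a fixed pair and $N\ge1024\kappa$, this fails with probability at most
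\begin{equation}\label{eq:p0}
p_0=e^{-N/(512\kappa)} .
\end{equation}
To see this, write $\|E_j(x)-E_j(y)\|\le2\|X\|$, where $X=\sum_kc_km_{jk}v_k/q_{jk}$, $\sum_kc_kv_k=0$ and $\sum_kc_k\|v_k\|^2\le V_j^2$. Both $\mathbb E\|X\|^2$ and the sum of the squared bounded differences of $\|X\|$ are at most $V_j^2/N$. Apply McDiarmid's inequality with $t=V_j/(32\sqrt\kappa)$.

The same variance computation shows that $\beta=\|G(0)\|$ satisfies $\mathbb E\beta^2\le4\zeta^2/N_1$. By Markov's inequality,
\begin{equation}\label{eq:beta}
\Pr(\beta>\mu\varepsilon/4)\le\delta/4 .
\end{equation}

\subsection*{Step 2: Faithful Sub-layers Contract}

Fix $0<h\le1/(2L)$, and let $U(x)=x-hG(x)$.

\begin{lemma}\label{lem:contract}
If every sub-layer outside a set $J$ is faithful at $(x,y)$, then
\[
\|(U(x)-U(y))_{J^c}\|\le(1-h\mu/2)\|x-y\| .
\]
\end{lemma}
\begin{IEEEproof}
Let $z=x-y$, $\Delta=\nabla F(x)-\nabla F(y)$ and $P=\langle\Delta,z\rangle\ge\mu\|z\|^2$. Let $v$ equal $E(x)-E(y)$ outside $J$ and zero on $J$. By~\eqref{eq:coco}, $\|\Delta\|^2\le LP$ and $\|v\|\le\sqrt{\mu P}/8$. The square of the left-hand side is therefore at most
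\[
\|z-h(\Delta+v)\|^2\le\|z\|^2-2hP+\tfrac14hP+\tfrac{81}{64}h^2LP\le(1-h\mu)\|z\|^2 .
\]
\end{IEEEproof}

\subsection*{Step 3: Compressing a Trajectory}

Fix an integer $n\ge1$ and a scale $\rho>0$. Put
\[
a=B^{1/n},\quad M=\Gamma^{n+1},\quad S=\frac{8\log M}{\mu},\quad T=\Big\lceil\frac{2S}h\Big\rceil,\quad \xi=\frac{h\mu\rho}{M^2}.
\]
In each sub-layer, fix a smallest $(\xi/\sqrt B)$-net of the ball of radius $M^2\rho$. Let $Q$ round each sub-layer to a nearest net point, with a fixed rule for ties. Then $\|Q(x)-x\|\le\xi$ whenever $\|x\|\le M^2\rho$.

A \emph{history} of a sub-layer is a sequence of its net points at times $0,\dots,T$. Each sub-layer has at most
\[
Y=\big(3M^4\sqrt B/(h\mu)\big)^{b(T+1)}\ \ge\ T+1
\]
histories. A \emph{script of size $p$} is a set $I$ of $p$ sub-layers with a history for each. Its \emph{run} $y$ follows these histories on $I$, and satisfies
\[
y_{0,j}=0,\qquad y_{t+1,j}=Q(U(y_t))_j\qquad(j\notin I).
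\]
The run depends only on the rows of the assignment outside $I$.

Given a run $y$ and a set $J$, the \emph{shadow} $y^J$ is the run of the script that copies the histories of $y$ on $J$. In particular, $y^\emptyset$ is the run of the empty script. A sub-layer is faithful \emph{along} two sequences if it is faithful at their values for every $t\le T$.

\begin{lemma}[Compression]\label{lem:compress}
The following statements hold outside an event of probability at most $2B(BY)^{a+3}p_0$.
\begin{itemize}
\item[(i)] For every script of size $p\ge1$, with run $y$, there is a set $J$ with $|J|<p/a$ such that every $j\notin J$ is faithful along $(y,y^J)$.
\item[(ii)] Every sub-layer is faithful along $(y^\emptyset,0)$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
We may assume that $(BY)^{a+3}p_0\le1$. Given a run $y$, start from $J_0=\emptyset$. While some $j_i\notin J_{i-1}$ is not faithful along $(y,y^{J_{i-1}})$, set $J_i=J_{i-1}\cup\{j_i\}$. If (i) fails for a script of size $p$, this procedure makes at least $g=\lceil p/a\rceil$ additions.

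Fix the script, with set $I$, fix distinct indices $j_1,\dots,j_g$, and fix candidate histories $u$ on $J_g$. There are at most $(BY)^{p+g}$ such choices. Let $\hat y$ be the run that follows $u$ on $J_g$ and the script on $I\setminus J_g$. Let $\hat y^{(i)}$ be the run of the script given by $u$ on $J_i$. If $u$ agrees with $y$ on $J_g$, induction on $t$ gives $\hat y=y$, and $\hat y^{(i)}=y^{J_i}$ by definition. It therefore suffices to bound the joint probability of the events
\[
\mathcal E_i=\{j_i\text{ is not faithful along }(\hat y,\hat y^{(i-1)})\},\qquad 1\le i\le g .
\]

Condition on every row except row $j_i$. This determines $\hat y$. The run $\hat y^{(i-1)}$ does not change if its own history on $j_i$ is added to its script. It is thus one of at most $Y$ sequences, none of which depends on row $j_i$. By~\eqref{eq:p0}, the conditional probability of $\mathcal E_i$ is at most $Y(T+1)p_0\le Y^2p_0$.

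The later events $\mathcal E_{i+1},\dots,\mathcal E_g$ do not depend on row $j_i$, because all runs in them prescribe that sub-layer. Integrating out rows $j_1,j_2,\dots$ in this order gives $\Pr(\bigcap_i\mathcal E_i)\le(Y^2p_0)^g$. Since $p\le ag$, the union bound for size $p$ is at most
\[
\big((BY)^{a+3}p_0\big)^g\le(BY)^{a+3}p_0 .
\]
Sum this over $p\le B$. For (ii), the same conditioning gives failure probability at most $Y^2p_0$ for each sub-layer.
\end{IEEEproof}

\subsection*{Step 4: Iterating the Compression}

\begin{proposition}[One time window]\label{prop:window}
Suppose that $\mathcal Z$ and the conclusions of Lemma~\ref{lem:compress} hold, and that $\beta\le\mu\rho$. Let $x_0,\dots,x_T$ be any sequence such that $\|x_0\|\le\rho$, and $\|x_{t+1}-U(x_t)\|\le\xi$ whenever $\|x_t\|\le2M\rho$. Then
\begin{equation}\label{eq:window}
\|x_t\|\le M\phi_t+2\beta/\mu\le2M\rho,\qquad\text{where }\ \phi_t=\rho\big((1-h\mu/4)^t+M^{-2}\big).
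\end{equation}
\end{proposition}
\begin{IEEEproof}
The sequence $y^0_t=Q(x_t)$ is the run of a script of size $B$. Let $y^{i+1}$ be the shadow of $y^i$ given by Lemma~\ref{lem:compress}(i). Each stage divides the size by more than $a$, so $y^{n'}=y^\emptyset$ for some $n'\le n$. We prove by induction on $t$ that
\begin{equation}\label{eq:ind}
\|x_t-y^0_t\|\le\xi,\qquad
\|y^i_t-y^{i+1}_t\|\le8\Gamma^{i+1}\phi_t\ \ (i<n'),\qquad
\|y^\emptyset_t\|\le\frac{2\beta}\mu+\frac{2\rho}{M^2}.
\end{equation}
We have $\Gamma\ge15$ and $\xi\le h\mu\phi_t$. Summing~\eqref{eq:ind} therefore gives the bound~\eqref{eq:window} for $x_t$ and for every $y^i_t$.

At time $0$, each shadow only sets some coordinates to zero, and $\|y^0_0\|\le2\rho$. Hence~\eqref{eq:ind} holds. Suppose that it holds at time $t$. For $\|y\|\le2M\rho$, the bound $h\Lambda\le\Gamma/20$ gives $\|U(y)\|+\xi\le M^2\rho$. All rounding errors at time $t+1$ are therefore at most $\xi$, which proves the first inequality.

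Let $e_i=\|y^i_{t+1}-U(y^i_t)\|$. Then $e_0\le(3+h\Lambda)\xi\le\Gamma h\mu\phi_t$. Treating copied and computed sub-layers separately gives
\[
e_{i+1}\le e_i+h\Lambda\|y^i_t-y^{i+1}_t\|+\xi\le e_i+(0.8\,\Gamma^{i+2}+1)h\mu\phi_t .
\]
It follows that $e_i\le\Gamma^{i+1}h\mu\phi_t$ for all $i$.

The difference $y^i-y^{i+1}$ vanishes on the copied sub-layers, and all other sub-layers are faithful. Lemma~\ref{lem:contract} yields
\[
\|y^i_{t+1}-y^{i+1}_{t+1}\|\le8\Gamma^{i+1}(1-h\mu/2)\phi_t+e_i+\xi
\le8\Gamma^{i+1}(1-h\mu/4)\phi_t\le8\Gamma^{i+1}\phi_{t+1}.
\]
Finally, Lemmas~\ref{lem:contract} and~\ref{lem:compress}(ii) give $\|y^\emptyset_{t+1}\|\le(1-h\mu/2)\|y^\emptyset_t\|+h\beta+\xi$. This preserves the third inequality.
\end{IEEEproof}

\subsection*{Step 5: Choosing the Parameters}

We use Lemma~\ref{lem:compress} at all scales $\rho=2^i\varepsilon\le2M^2R$, $i\ge0$. Its conclusions at these scales and $\mathcal Z$ hold together with probability at least $1-\delta/4$, provided that
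\begin{equation}\label{eq:need}
N\ge C\kappa\Big(\frac{ab\log M}{h\mu}\log\frac{MB}{h\mu}+\ell\Big).
\end{equation}
By~\eqref{eq:beta}, we may also assume that $\beta\le\mu\varepsilon/4$, at a further cost of $\delta/4$.

\emph{Setting (b).} Take $h=1/(2L)$ and $n=\lceil\log_2B\rceil$. Then $a\le2$ and $\log M=O(\log B\log\Gamma)$. Thus~\eqref{eq:need} holds and $M^2\le A$. The iterates satisfy $W^{t+1}=U(W^t)$, so Proposition~\ref{prop:window} applies to them directly.

\emph{Setting (a).} Take $n=\lceil\sqrt{\log B/\log\Gamma}\,\rceil$ and $h=1/(\mu M^4)$. With $X=\exp\sqrt{\log\Gamma\log(\Gamma B)}$, each of $a$, $\kappa$ and $\log B$ is at most $X$, and $M\le X^3$. Again~\eqref{eq:need} holds and $M^2\le A$.

For $\|x\|\le2M\rho$, we have $\|G(x)\|\le3\Lambda M\rho$. Since $h\Lambda\le1$ and $M\ge\Gamma^2$,
\[
\|\Phi_h(x)-U(x)\|\le3h^2\Lambda^2M\rho\le\xi,\qquad
\|\Phi_s(x)-x\|\le6h\Lambda M\rho\le\rho/M\quad(0\le s\le h).
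\]
Proposition~\ref{prop:window} therefore applies to the flow sampled at multiples of $h$. For $\|x\|\le\rho$ and $0\le s\le2S$, it gives
\[
\|\Phi_s(x)\|\le M\rho e^{-\mu s/4}+3\rho/M+\varepsilon/2 .
\]
Apply Lemma~\ref{lem:ode} on the ball of radius $2M^2R$, with horizon $2S$, tolerance $\varepsilon/M$ and failure probability $\delta/2$. Also require $\tau\bar\eta\le S$.

\subsection*{Step 6: Joining the Windows}

In both settings, with probability at least $1-\delta$,
\begin{equation}\label{eq:join}
\|W^{t'}\|\le M\rho\,e^{-\mu(s_{t'}-s_t)/4}+4\rho/M+\varepsilon/2
\end{equation}
whenever $\rho$ is one of our scales, $\|W^t\|\le\rho$ and $0\le s_{t'}-s_t\le2S$.

Let $f(s)=\max\{\varepsilon,M^2Re^{-\mu s/40}\}$. We show that $\|W^{t'}\|\le f(s_{t'})$ by induction on $t'$. If $s_{t'}\le2S$, use~\eqref{eq:join} with $t=0$ and $R\le\rho\le2R$. This gives $\|W^{t'}\|\le4MR\le M^{8/5}R\le f(s_{t'})$.

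Otherwise, choose $t$ with $S\le s_{t'}-s_t\le2S$, and a scale $\rho\in[f(s_t),2f(s_t)]$. Then
\[
\|W^{t'}\|\le10f(s_t)/M+\varepsilon/2\le\max\{\varepsilon,\,20f(s_t)/M\}.
\]
Since $M\ge225$, we have $20/M\le M^{-2/5}=e^{-2\mu S/40}$. The last bound is thus at most $f(s_{t'})$, which proves~\eqref{eq:main}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We choose a small absolute constant $\gamma>0$, put $r_0=\gamma^2/2$, and then choose $K_0$ large. The constants in $O(\cdot)$ do not depend on $\gamma$, $K$, $b$ or $B$.

\subsection*{Step 1: Coordinates}

Set
\[
n=\lceil37\log_2K\rceil,\quad H=8n,\quad D=\Big\lceil\frac{6(H+1)K}{b-1}\Big\rceil,\quad \alpha=K^{-17},\quad \Omega_k=kK^4 .
\]
Take two complete $D$-ary trees of heights $n$ and $H$, with roots $o$ and $o'$. The first root will oscillate, and the second will carry the large displacement. For a node $v$, put
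\[
\lambda_v=D^{-\mathrm{depth}(v)/2},\qquad a_v=2^{\mathrm{height}(v)-n}\lambda_v ,
\]
where leaves have height $0$. Thus $a_o=1$, $a_{o'}=2^{7n}$, and a child $w$ of $v$ has $a_w=a_v/(2\sqrt D)$. Over the descendants $w$ of $v$ at any one depth, $\sum_w\lambda_w^2=\lambda_v^2$. We use the following coordinates.
\begin{itemize}
\item Each node $v$ owns $2K$ sub-layers. Each such sub-layer $j$ contains one \emph{probe} coordinate $p_j$, and we write $\lambda_j=\lambda_v$. Their remaining coordinates form a vector $y_v\in\mathbb R^{2K(b-1)}$.
\item There is a \emph{memory} coordinate $u_{wjl}$ for each leaf $w$, each sub-layer $j$ of $w$ or of an ancestor of $w$, and each client $l$. A leaf has at most $K^3$ of these.
\item There is one \emph{starter} coordinate $z$.
\end{itemize}
Each memory coordinate, and $z$, occupies a sub-layer of its own. In total we use at most $K^4D^H$ sub-layers, which is at most $B$ by~\eqref{eq:size}. Define normalized coordinates by
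\[
p_j=\alpha\lambda_j\tilde p_j,\qquad u_{wjl}=\alpha^2\lambda_w\tilde u_{wjl}.
\]

Call an assignment \emph{admissible at $v$} if each sub-layer of $v$ has a trainer and no client trains more than a fraction $\gamma^2$ of them. Place our sub-layers uniformly at random among the $B$ available ones. Hoeffding's inequality~\cite{hoeffding} bounds by $e^{-2gt^2}$ the probability that a mean of $g$ samples in $[0,1]$, drawn with or without replacement, exceeds its expectation by $t$. For a fixed $r_0$-feasible assignment, a given client therefore violates admissibility at a given node with probability at most $e^{-\gamma^4K}$.

There are $e^{O(\log^2K)}$ client--node pairs. By averaging, some fixed placement makes every $r_0$-feasible assignment admissible at all nodes, outside a set of probability $e^{-K/C}$. We fix this placement. The losses below defeat all these assignments simultaneously.

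\subsection*{Step 2: Codes}

Let $\mathcal P_v$ be the set of admissible mask patterns on $v$ and its ancestors, so that $|\mathcal P_v|\le2^{2(H+1)K^2}$. For $\pi\in\mathcal P_v$, let $P_k^\pi$ project $y_v$ onto the coordinates that $\pi$ gives to client $k$. Call a unit vector \emph{flat} if its entries have equal absolute values. A flat vector $e$ satisfies $\|P_k^\pi e\|\le\gamma$.

Greedy packing and Hoeffding's inequality give at least $e^{g/8}$ sign vectors of length $g$ with pairwise Hamming distances at least $g/4$. For $g=2DK(b-1)$, this number is at least $|\mathcal P_v|$. For each non-leaf $v$, we can therefore choose flat vectors $e_w(\pi)$, for its children $w$ and $\pi\in\mathcal P_v$, such that the concatenations
\[
\mathrm{code}_v(\pi)=\big(a_we_w(\pi)\big)_w
\]
have norm $a_v/2$ and pairwise distances at least $a_v/2$. On a larger pattern, $e_w$ is evaluated at its restriction to $v$ and the ancestors of $v$. Let $e_{o'}$ be any fixed flat vector.

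At $o$, identify the span of two orthogonal flat vectors with $\mathbb C$. Let $\mathbb S$ be its unit circle, let $\bar y$ be the projection of $y_o$ onto this plane, and let $\theta=\arg\bar y$. The entries of a unit vector in the plane are at most $\sqrt2$ times those of a flat vector in absolute value. In particular, $P_k^\pi$ has norm at most $\sqrt2\gamma$ on the plane.

\subsection*{Step 3: The Losses}

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\bar\chi=1-\chi$ and $\varsigma=\chi(4|\bar y|)\,\bar\chi(|\bar y|/2)$. For a non-leaf $v$ with concatenated children $y_{\mathrm{ch}(v)}$, and for a leaf $w$, define the decoders
\begin{align*}
\Theta_{v,\pi}&=\bar\chi\big(8\|y_{\mathrm{ch}(v)}-\mathrm{code}_v(\pi)\|/a_v\big),\\
\Theta_{w,\pi}&=\prod_{\pi_{jl}=1}\chi(4K\tilde u_{wjl})\prod_{\pi_{jl}=0}\bar\chi(4K\tilde u_{wjl}).
\end{align*}
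At every node, $\sum_\pi\Theta_{v,\pi}\le1$. At a non-leaf, at most one decoder is nonzero at any point.

Let $f_{v,\pi}=a_ve_v(\pi)$ for $v\ne o$, and let $f_{o,\pi}=\bar\chi(\gamma z)\,\varsigma\,(1+\ii)e^{\ii\theta}$. Put $z_0=e^{4n+4}/\gamma$, and $\vartheta=\log(z_0/z)$ for $z>0$. Define
\begin{align*}
\psi_{k,v}&=\bar\chi\Big(\frac{\|y_v\|}{2a_v}\Big)\sum_{\pi\in\mathcal P_v}\Theta_{v,\pi}\,\langle P_k^\pi f_{v,\pi},y_v\rangle,\\
\psi_k^{\rm read}&=\alpha\,\varsigma\,\bar\chi(\|p\|)\,\bar\chi(\|u\|)
\Big[\cos(\Omega_k\theta)\sum_j\lambda_jp_j+2\sum_{w,j,l}\frac{\lambda_w}{\lambda_j}\Omega_l\sin(\Omega_l\theta)\,u_{wjl}\,p_j\Big],\\
\psi^{\rm start}&=\chi(\gamma z)\,\bar\chi(\gamma\|y_o\|)\,\langle(1+\ii)e^{\ii\vartheta},y_o\rangle,
\end{align*}
where a product is zero wherever one of its cutoffs vanishes. The losses are
\[
F_k(x)=\tfrac12\|x\|^2-\psi_k(x),\qquad \psi_k=\sum_v\psi_{k,v}+\psi_k^{\rm read}+\psi^{\rm start}.
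\]
The point $W^0$ has $y_o=1\in\mathbb C$, $z=z_0$, and all other coordinates zero.

\subsection*{Step 4: Smoothness and Strong Convexity}

Every term is smooth and vanishes near the origin. For leaves, this uses the fact that an admissible pattern has a nonzero entry.

Consider $\psi_{k,v}/a_v^2$, with its variables measured in units of $a_v$. This rescaling preserves the Hessian. Radial cutoffs have first and second derivatives of norm $O(1)$ in any dimension. Where $\|y_v\|\le4a_v$, the inner product and its first two derivatives are $O(\gamma)$, by Step 2. At a leaf $w$, we have
\begin{equation}\label{eq:ratio}
a_w/(\alpha^2\lambda_w)\le K^{-3}.
\end{equation}
In these units, the absolute values of the first and second partial derivatives of $\Theta_{w,\pi}$, summed over $\pi$, are therefore $O(K^{-2})$ and $O(K^{-4})$. The decoder has at most $K^3$ variables. Hence every node term has a Hessian of norm $O(\gamma)$. Each coordinate occurs in at most two node terms, so the same bound holds for their sum.

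In $\psi_k^{\rm read}$, the linear form has norm $(\sum_j\lambda_j^2)^{1/2}\le K$. The matrix of the bilinear form has orthogonal columns of norm at most $\sqrt K\,\Omega_K$. The gradient and Hessian of $\psi_k^{\rm read}$ are thus $O(\alpha K\Omega_K^3)=O(1/K)$.

On the support of $\psi^{\rm start}$, we have $z\ge1/\gamma$ and $\|y_o\|\le2/\gamma$. Each derivative in $z$ contributes a factor $O(1/z)$, so its Hessian is $O(\gamma)$.

Altogether, $\|\nabla^2\psi_k\|\le1/2$. The losses therefore have the stated Hessian bounds and the common minimizer $0$.

\subsection*{Step 5: Equations of Motion}

Fix an $r_0$-feasible assignment $m$ that is admissible at all nodes. Under the flow, each coordinate of $\dot x+x$ is the average, over its trainers $k$, of the corresponding partial derivative of $\psi_k$. Say that $v$ \emph{decodes} if $\Theta_{v,m}=1$, in which case its other decoders vanish. Consider the region
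\begin{equation}\label{eq:region}
\dist(y_o,\mathbb S)\le\tfrac1{100},\qquad \|y_v\|\le2a_v\ \ (v\ne o),\qquad |\tilde p_j|\le1,\qquad |\tilde u_{wjl}|\le3 .
\end{equation}
There, all cutoffs other than the decoders and those in $z$ equal $1$ and have zero gradient. Differentiation gives
\begin{align}
\dot{\tilde p}_j&=-\tilde p_j+\textstyle\sum_k\omega_{jk}\cos(\Omega_k\theta)+O(K^{-5}),\label{eq:p}\\
\dot{\tilde u}_{wjl}&=-\tilde u_{wjl}+2\Omega_l\sin(\Omega_l\theta)\,\tilde p_j+O(K^{-5}),\label{eq:u}\\
\dot y_v&=-y_v+d_v+O(\gamma a_v)\qquad(v\ne o),\label{eq:y}
\end{align}
where $d_v$ is the coordinate-wise average of $\sum_\pi\Theta_{v,\pi}P_k^\pi f_{v,\pi}$ over the trainers. By flatness, $\|d_v\|\le a_v$. If $v$ decodes, then $d_v=a_ve_v(m)$, because each trainer supplies the full force on its own coordinates.

The error in~\eqref{eq:p} comes from the bilinear form, and is $O(\alpha^2K\Omega_K)$. The error in~\eqref{eq:u} comes from the leaf decoder. It is $O(a_wK^{-2})$ before normalization, and~\eqref{eq:ratio} gives the stated bound. The error in~\eqref{eq:y} comes from the one active decoder of the parent $v'$. The gradient of that decoder in $y_v$ is the same for all clients, and has norm $O(\|y_v-a_ve_v(\pi)\|/a_{v'}^2)$. It is multiplied by a client-dependent scalar of size $O(\gamma a_{v'}^2)$.

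If $o$ decodes or $\chi(\gamma z)=1$, we similarly obtain
\begin{equation}\label{eq:clock}
\dot y_o=-y_o+(1+\ii)\big[\bar\chi(\gamma z)e^{\ii\theta}+\chi(\gamma z)e^{\ii\vartheta}\big]+O(\gamma).
\end{equation}
Here the error comes from differentiating $f_{o,\pi}$ and $\psi_k^{\rm read}$. For each client it is a vector of norm $O(\gamma)$ in the plane. By the bound on its entries, its coordinate-wise average is also $O(\gamma)$.

Finally, $\dot z=-z$ for $z\le1/\gamma$. For $z\ge1/\gamma$, we have $\dot z=-z+O(1/z)$, and hence $\dot\vartheta=1+O(\gamma^2)$.

\subsection*{Step 6: Reading the Masks}

Let $\nu=1/\dot\theta$, viewed as a function of the state. We claim that $\dot\nu=O(K)$ wherever~\eqref{eq:region} holds and $|\nu-1|\le1/10$.

Coordinate-wise averaging of $K$ vectors increases their largest norm by a factor of at most $\sqrt K$. The vector $\nabla_{y_o}\psi_k$ depends only on $y_o$, $y_{\mathrm{ch}(o)}$, $p$, $u$ and $z$. The first four move at speed $O(\sqrt K)$. Its derivative in $z$ is $O(1/z)$ for $z\ge1/\gamma$, where $|\dot z|\le2z$, and is zero elsewhere. Its time derivative is therefore $O(\sqrt K)$. Hence $\ddot y_o=O(K)$, which proves the claim.

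We remove the fast oscillations by setting
\begin{align*}
\hat p_j&=\tilde p_j-\nu\sum_k\omega_{jk}\frac{\sin(\Omega_k\theta)}{\Omega_k},\\
\hat u_{wjl}&=\tilde u_{wjl}+2\nu\tilde p_j\cos(\Omega_l\theta)
-\nu^2\sum_k\omega_{jk}\sum_{\Omega\in\{\Omega_k\pm\Omega_l\}\setminus\{0\}}\frac{\sin(\Omega\theta)}{\Omega}.
\end{align*}
Call a state \emph{regular} if it satisfies
\begin{gather}
\dist(y_o,\mathbb S)\le\tfrac1{100},\qquad|\nu-1|\le\tfrac1{10},\label{eq:R1}\\
\|y_v\|\le2a_v\ \ (v\ne o),\qquad|\hat p_j|\le K^{-5/2},\qquad|\hat u_{wjl}|\le2 .\label{eq:R2}
\end{gather}
All nonzero frequencies have size at least $K^4$. At a regular state, $\tilde p_j$ and $\hat u_{wjl}-\tilde u_{wjl}$ are therefore $O(K^{-5/2})$, and~\eqref{eq:region} holds.

Differentiate the new variables using~\eqref{eq:p}, \eqref{eq:u} and $\nu\dot\theta=1$. In $\dot{\hat u}_{wjl}$, the terms $\pm2\Omega_l\sin(\Omega_l\theta)\tilde p_j$ cancel. The derivative of the double sum cancels all of $2\nu\cos(\Omega_l\theta)\sum_k\omega_{jk}\cos(\Omega_k\theta)$ except its zero-frequency part $\nu\omega_{jl}$. Thus
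\begin{equation}\label{eq:hat}
\dot{\hat p}_j=-\hat p_j+O(K^{-3}),\qquad
\dot{\hat u}_{wjl}=-\hat u_{wjl}+\nu\omega_{jl}+O(K^{-3/2}).
\end{equation}

Call the memory \emph{correct} if $|\hat u_{wjl}-\omega_{jl}|\le\omega_{jl}/4+1/(8K)$ for all $w,j,l$. Call a node $v\ne o$ \emph{correct} if $\|y_v-a_ve_v(m)\|\le a_v/4$. Call an inequality \emph{inward} if its left-hand side has a strictly negative time derivative whenever equality holds. At regular states, we have the following facts.
\begin{enumerate}
\item The inequalities~\eqref{eq:R2} and those that define correct memory are inward, by~\eqref{eq:y} and~\eqref{eq:hat}.
\item If the memory is correct, every leaf decodes. Indeed, $\omega_{jl}$ is either $0$ or at least $1/K$. In these two cases, $\tilde u_{wjl}$ is at most $1/(4K)$ and at least $1/(2K)$, respectively.
\item If $v\ne o$ decodes, its correctness inequality is inward. After decoding for three time units, it is correct. Both statements follow from~\eqref{eq:y}, since $3e^{-3}+O(\gamma)<1/4$.
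\item If all children of a non-leaf $v$ are correct, then $v$ decodes, because $\|y_{\mathrm{ch}(v)}-\mathrm{code}_v(m)\|\le a_v/8$.
\end{enumerate}

\subsection*{Step 7: Starting the Oscillator}

At $W^0$, the inequalities~\eqref{eq:R1} and~\eqref{eq:R2} are strict. Follow the flow for as long as it is regular. By~\eqref{eq:hat} and $e^{-2}+1/10<1/4$, the memory is correct from time $2$ onward. By Facts 2--4, nodes of height $i$ decode from time $3i+2$ onward. In particular, $o$ decodes from time $3n+2$, and the choice of $z_0$ keeps $\chi(\gamma z)=1$ until then. Hence~\eqref{eq:clock} holds throughout.

While $z\ge1/\gamma$, the difference $\Delta=y_o-e^{\ii\vartheta}$ satisfies
\[
\dot\Delta=-\Delta+O\big(\bar\chi(\gamma z)\|\Delta\|\big)+O(\gamma),\qquad\Delta(0)=0 .
\]
The middle term is present only while $1/\gamma\le z\le2/\gamma$, which lasts less than one time unit. Gronwall's inequality gives $\|\Delta\|=O(\gamma)$.

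Once $z\le1/\gamma$, the starter is off permanently. The vector $\ii e^{\ii\theta}$ is orthogonal to $y_o-e^{\ii\theta}$, so~\eqref{eq:clock} gives
\begin{equation}\label{eq:circle}
\tfrac{d}{ds}\dist(y_o,\mathbb S)\le-\dist(y_o,\mathbb S)+O(\gamma).
\end{equation}

In both phases, $\dist(y_o,\mathbb S)=O(\gamma)$ and $\dot\theta=(1+O(\gamma))/|\bar y|$. Thus~\eqref{eq:R1} remains strict. By Fact 1, the flow is regular forever.

\subsection*{Step 8: Trapping the Iterates}

Let $\mathcal T$ be the set of regular states at which the memory and all nodes $v\ne o$ are correct, $|z|\le1/\gamma$, and the unused coordinates have norm at most $1$. This set is compact. By Step 7, the flow from $W^0$ reaches it at some time $s^*$.

On $\mathcal T$, every node decodes. Equation~\eqref{eq:clock} then gives $|\nu-1|\le1/100+O(\gamma)<1/10$. Every other defining inequality is inward, by Facts 1--4 and~\eqref{eq:circle}. Hence the flow maps $\mathcal T$ into its interior at all positive times. The compact set $\bigcup_{1\le s\le2}\Phi_s(\mathcal T)$ is therefore at a positive distance from the complement of $\mathcal T$.

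Apply Lemma~\ref{lem:ode} to $\mathcal T\cup\{W^0\}$, with horizon $s^*+2$ and a tolerance smaller than both this distance and $1$. Also require $\tau\bar\eta\le1$. With probability at least $1-\delta$, the iterates enter $\mathcal T$, return to it after every one to two units of elapsed time, and stay within distance $1$ of it in between.

On $\mathcal T$, the root $o'$ is correct, so $\|x\|\ge\frac34\,2^{7n}$. On the other hand, $\|W^0\|\le2e^{4n+4}/\gamma$. Since $2^7>2e^4$ and $2^n\ge K^{37}$, we conclude that $\liminf_t\|W^t\|\ge K\|W^0\|$ for $K\ge K_0$. \hfill$\blacksquare$

\end{document}
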